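\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\zo}{0\text{-}1}

\title{The Exact Price of Convex Surrogates in\\ Label-Preserving Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary must preserve the Bayes label, accuracy and robustness do not conflict. Suggala, Prasad, Nagarajan and Ravikumar showed that adversarial training with the logistic loss then returns a Bayes optimal classifier, provided there are two classes and the label noise is bounded. We determine what this training does for every symmetric, convex, calibrated loss and any number $K$ of classes, with no noise condition. Its worst-case excess classification risk is exactly $\bar\lambda\beta/(\bar\lambda+\beta)$, where $\bar\lambda$ is the weight of the adversarial term capped at $1$, and $\beta$ is an explicit constant of the loss. With two classes $\beta$ is always $0$, and we prove the optimal excess risk bound. For cross-entropy $\beta=1-2/K$, so the theorem fails for every $K\ge3$, and the excess risk can approach $4/9$ with ten classes. A change to the adversarial term repairs this, with a bound independent of $K$. For two classes we also remove the assumption that the preserved label is the Bayes label.
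\end{abstract}

\section{Introduction}

Adversarial training minimizes the worst loss over a small ball around each input \cite{madry}. If the adversary may use the whole ball, robustness can cost accuracy \cite{tsipras}. Suggala et al.\ \cite{suggala} proposed to allow only those perturbations that keep the label of a base classifier $g$, and to minimize
\begin{equation}\label{eq:J}
J(f)=R(f)+\lambda R_{\adv}(f),
\end{equation}
the standard risk plus a multiple of the extra loss that such perturbations cause. Their main result, Theorem~1 of \cite{suggala}, treats two classes and a Bayes optimal $g$. It says that every minimizer of \eqref{eq:J} is Bayes optimal for the $0/1$ loss, and also for the logistic loss if $|P(y=1|x)-\frac12|>\gamma$ a.e.\ for some $\gamma>0$. They remark that the extension to more classes is straightforward.

Later work on surrogate losses mostly concerns the unrestricted adversary. Zhang et al.\ \cite{trades} bound the robust error through a surrogate excess risk and a boundary term, which need not vanish at the optimum. Convex losses fail to be adversarially calibrated \cite{bao,meunier}. Frank and Niles-Weed \cite{fnw} characterize the consistent binary margin losses, and none of them is convex. Frank \cite{frank24,frank25} recovers consistency and excess risk bounds for convex losses under conditions on the distribution. The accuracy lost to the unrestricted adversary has recently been quantified in \cite{morris,zpy}.

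A second line of work adapts the definition of robustness to the labels. Bhattacharjee and Chaudhuri \cite{bc} study nonparametric rules with adaptive robustness regions. Pang et al.\ \cite{pang} define a robust error that is minimized by the true conditional probabilities, but evaluating it requires those probabilities at the perturbed points. Objective \eqref{eq:J} needs only the hard label $g$. To our knowledge, the theorem of \cite{suggala} is still the strongest guarantee for it.

That theorem leaves several questions open. Is the noise condition needed? Are approximate minimizers accurate, and are they robust? Which losses work with more than two classes? The last question turns out to have a mostly negative answer. The adversarial term pushes neighboring points to have the same loss on their common Bayes label. With three classes, probability $0.44$ on that label can win at one point and lose at its neighbor.

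\paragraph{Contributions.}
In Section~\ref{sec:bayes} we compute the exact worst-case standard and adversarial $0/1$ risks that result from minimizing \eqref{eq:J}. This gives a necessary and sufficient condition on the loss for the absence of a trade-off. When the condition fails, we find the exact noise threshold at which Bayes optimality returns. For two classes the condition always holds, and we show that the classical bound of Bartlett, Jordan and McAuliffe \cite{bjm} holds unchanged for every $\lambda$ and every radius. In Section~\ref{sec:repair} we give a version of \eqref{eq:J} that is consistent for cross-entropy with any number of classes. In Section~\ref{sec:any} we extend the binary theorem to arbitrary base classifiers, a case that \cite{suggala} discusses only informally. All proofs are in the Appendix.

\section{Preliminaries}

Let $(x,y)\sim P$ take values in $\R^d\times\{1,\dots,K\}$, with $K\ge2$. Let $\Sigma$ be the probability simplex and $p(x)\in\Sigma$ the conditional law of $y$. The \emph{gap} $m=m(p)$ is the difference between the two largest entries of $p$. The noise condition of \cite{suggala} says that the gap is bounded away from zero.

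Scores lie in a nonempty convex set $\cS\subseteq\R^K$ that is invariant under permutations of the coordinates. A score $v$ predicts $\hat y(v)$, the largest index in $\arg\max_jv_j$. A classifier is a Borel map $f:\R^d\to\cS$, and all infima over $f$ range over all classifiers. A loss is a family of functions $\ell_y:\cS\to[0,\infty)$. For $w\in[0,\infty)^K$ put
\[
C_w(v)=\sum_yw_y\ell_y(v),\qquad H(w)=\inf_vC_w(v),\qquad H_j(w)=\inf_{v:\,\hat y(v)=j}C_w(v).
\]
The function $H$ is concave and positively homogeneous.

\begin{definition}[Admissible Loss]
A loss is admissible if it has the following three properties.
\begin{enumerate}
\item (\textbf{Convex}). Each $\ell_y$ is convex and continuous.
\item (\textbf{Symmetric}). Permuting the scores permutes the losses in the same way, and the predicted label has the smallest loss: $\ell_{\hat y(v)}(v)=\min_y\ell_y(v)$.
\item (\textbf{Calibrated}). $H_j(w)>H(w)$ whenever $w_j<\max_yw_y$.
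\end{enumerate}
\end{definition}
Calibration is the usual condition for consistency without an adversary \cite{zhang04,tb}. We write $R(f)=\E[\ell_y(f(x))]$ and $R_{\zo}(f)=P(\hat y(f(x))\ne y)$. The excess classification risk is $\Delta(f)=R_{\zo}(f)-\inf R_{\zo}$.

\section{Label-Preserving Adversarial Risk}

Fix a norm, a radius $\epsilon>0$, a weight $\lambda>0$ and a Borel base classifier $g:\R^d\to\{1,\dots,K\}$. The adversary may move $x$ within
\[
N(x)=\{x':\|x'-x\|\le\epsilon,\ g(x')=g(x)\}.
\]
For a real Borel function $s$, let $\bar s(x)=\sup_{x'\in N(x)}s(x')$ and $A(s)=\E[\bar s(x)-s(x)]$. Each set $\{\bar s>t\}$ is a projection of a Borel set, so $\bar s$ is universally measurable.

\begin{definition}[Adversarial Risk \cite{suggala}]
The adversarial risk of $f$ is $R_{\adv}(f)=A(s)$, where $s(x)=\ell_{g(x)}(f(x))$. Its $0/1$ version is $R_{\adv,\zo}(f)=P(V)$, where
\[
W=\{x:\hat y(f(x))\ne g(x)\},\qquad V=\{x\notin W:N(x)\cap W\ne\emptyset\}.
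\]
\end{definition}

Let $\cE(f)=J(f)-\inf J$, and call $(f_n)$ a \emph{minimizing sequence} if $\cE(f_n)\to0$. An exact minimizer is a constant minimizing sequence. When $g$ is a Bayes rule, we measure accuracy and robustness together by
\[
D(f)=\Delta(f)+\E\big[\min(m,\lambda)\one_V\big].
\]
For every $t>0$,
\begin{equation}\label{eq:DtoAdv}
R_{\adv,\zo}(f)\le P(m<t)+\frac{D(f)}{\min(t,\lambda)}.
\end{equation}
So if $m>0$ a.e., as is assumed throughout \cite{suggala}, then $D(f_n)\to0$ exactly when both $\Delta(f_n)$ and $R_{\adv,\zo}(f_n)$ tend to $0$.

\section{Bayes Rule as Base Classifier}\label{sec:bayes}

In this section $g$ is a Bayes rule. A classifier that predicts $g$ everywhere has $\Delta=R_{\adv,\zo}=0$. Any loss of accuracy or robustness is therefore due to the surrogate. We show that it is governed by a single number.

\begin{definition}[Deficit]
Let $e_{12}=(e_1+e_2)/2$, and let $c=H(e_{12})$ be the optimal risk for a fair coin. Let $\Sigma_1=\{p\in\Sigma:p_1=\max_yp_y\}$. For $p\in\Sigma_1$, let $\beta(p)$ be the largest maximizer over $\tau\ge0$ of the concave function
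\[
\Lambda_p(\tau)=H(p+\tau e_1)-c\tau .
\]
The deficit of the loss is $\beta=\sup_{p\in\Sigma_1}\beta(p)$.
\end{definition}

The deficit is finite (Lemma~\ref{lem:basic}). A label whose loss is below $c$ is always the predicted label. The slope of $\tau\mapsto H(p+\tau e_1)$ is the loss of label $1$ at an optimal score. Thus $\beta(p)$ is the extra weight that the Bayes label needs before its loss falls below $c$.

\begin{theorem}\label{thm:main}
Let $\ell$ be an admissible loss with deficit $\beta$, and let $\bar\lambda=\min(\lambda,1)$. The suprema below range over all distributions with $m>0$ a.e., all Bayes rules $g$, and all minimizing sequences of $J$.
\begin{enumerate}
\item (\textbf{Standard risk}).
\[
\sup\ \limsup_n\Delta(f_n)=\frac{\bar\lambda\beta}{\bar\lambda+\beta}.
\]
\item (\textbf{Adversarial risk}). $\sup\limsup_nR_{\adv,\zo}(f_n)$ equals $0$ if $\beta=0$, and equals $1$ if $\beta>0$.
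\item (\textbf{Noise threshold}). Let $\gamma^*=\min\{\lambda,\beta/(1+\beta)\}$ and $\gamma>0$. Over distributions with $m\ge\gamma$ a.e., the supremum in part 1 is zero if $\gamma>\gamma^*$ and positive if $\gamma<\gamma^*$.
\item (\textbf{Uniformity}). For each $\eta\in(0,1)$ there is $\delta>0$, depending only on $\ell$ and $\eta$, such that for every distribution, every Bayes rule $g$ and every $f$,
\[
\Delta(f)\le\frac{\bar\lambda\beta}{\bar\lambda+\beta}+2\eta+\frac{\cE(f)}{\delta},\qquad
D(f)\le\beta+2\eta+\frac{\cE(f)}{\delta}.
\]
\end{enumerate}
\end{theorem}

So $\beta=0$ is necessary and sufficient for minimization of \eqref{eq:J} to be consistent on all distributions, and in that case it also yields robustness. The formula has a simple reading. The adversarial term moves weight on the Bayes label from easy points to their hard neighbors. A point gives up at most $\bar\lambda$, and a point absorbs at most $\beta$ before its loss is below $c$. If a fraction $\mu$ of the points is misclassified, the excess risk is thus at most $\min\{\bar\lambda\mu,\beta(1-\mu)\}$.

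Our lower bounds use a constant $g$, which satisfies the margin condition of \cite{suggala}. Under that condition $N(x)$ is a.e.\ the whole ball. Theorem~\ref{thm:main} therefore applies equally to the ``smooth'' adversarial risk in their Theorem~2.

\subsection{Deficit of Common Losses}

\begin{theorem}\label{thm:values}
Let $\ell$ be admissible.
\begin{enumerate}
\item If $K=2$, then $\beta=0$.
\item If $K\ge3$ and $H$ is differentiable at the uniform distribution, then $\beta>0$.
\item The following admissible losses have the stated deficits, where $0<a<1$.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Loss & $\ell_y(v)$ & $\cS$ & $\beta$\\
\midrule
Cross-entropy & $\log\sum_je^{v_j-v_y}$ & $\R^K$ & $1-2/K$\\
Squared & $\|v-e_y\|_2^2$ & $\R^K$ & $\sqrt{2-2/K}-1$\\
Generalized cross-entropy \cite{gce} & $(1-v_y^a)/a$ & $\Sigma$ & $\max_{2\le n\le K}\frac{(n-1)^{1-a}-1}{n}$\\
Hinge of \cite{llw} & $\sum_{j\ne y}(1+v_j)_+$ & $\sum_jv_j=0$ & $0$\\
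\bottomrule
\end{tabular}
\end{center}
\item For cross-entropy and $K\ge3$, the suprema in parts 1 and 2 of Theorem~\ref{thm:main} are approached by exact minimizers whose top score is unique.
\end{enumerate}
\end{theorem}

For cross-entropy and $\lambda\ge1$, the worst-case excess risk is therefore $(K-2)/(2K-2)$. The failure comes from points where no label has a majority. Such points are also known to make the Crammer--Singer loss inconsistent \cite{zhang04,tb}. Here the loss is calibrated, and the errors can fall on neighboring points that have a clear majority.

\paragraph{Example.}
Take cross-entropy with $K=3$, $\lambda=1$ and $g\equiv1$. Let $X_1,X_2$ be disjoint balls whose union has diameter at most $\epsilon$, with masses $0.2$ and $0.8$. Let $p=(0.8,0.18,0.02)$ on $X_1$ and $p=(0.35,0.325,0.325)$ on $X_2$. Minimizers of $J$ exist, and the softmax output of each is a.e.
\[
(0.44,\,0.504,\,0.056)\ \text{ on }X_1,\qquad(0.44,\,0.28,\,0.28)\ \text{ on }X_2
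\]
(Appendix~\ref{app:values}). Every minimizer thus has $\Delta=0.124$ and $R_{\adv,\zo}=0.8$.

\subsection{Optimal Bound for Two Classes}

For two classes we use the notation of \cite{suggala}: $y\in\{-1,1\}$, the score $f$ is real, $\mathrm{sign}(0)=-1$, and the loss is $\phi(yf(x))$. A convex $\phi:\R\to[0,\infty)$ is calibrated exactly when it is differentiable at $0$ with $\phi'(0)<0$ \cite{bjm}. In that case
\[
\psi(\theta)=\phi(0)-\inf_a\Big[\tfrac{1+\theta}2\phi(a)+\tfrac{1-\theta}2\phi(-a)\Big]
\]
is convex, vanishes at $0$ and is positive on $(0,1]$. Without an adversary, $\psi(\Delta(f))\le R(f)-\inf R$ \cite{bjm}.

\begin{theorem}\label{thm:binary}
Let $\phi\ge0$ be convex with $\phi'(0)<0$, and let $g$ be a Bayes rule.
\begin{enumerate}
\item (\textbf{No noise condition}). For every distribution and every $f$,
\[
\psi(D(f))\le\cE(f).
\]
For the logistic loss this gives $D(f)\le\sqrt{2\cE(f)}$.
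\item (\textbf{Optimality}). For all $\lambda$, $\epsilon$ and $\theta\in(0,1]$, there are $P$, $g$ and $f$ with $\Delta(f)=D(f)=\theta$ and $\cE(f)=\psi(\theta)$.
\item (\textbf{Bounded noise}). If $\phi$ is logistic and $|P(y=1|x)-\frac12|>\gamma>0$ a.e., then $D(f)\le2\cE(f)/\log(1+\gamma)$.
\end{enumerate}
\end{theorem}

Setting $\cE(f)=0$ gives the logistic case of the theorem of \cite{suggala} without its noise condition. Under that condition the bound is linear, and by \eqref{eq:DtoAdv} so is the bound on $R_{\adv,\zo}$. No distribution-free bound of this kind is possible for convex losses against the unrestricted adversary \cite{fnw}.

\section{Repairing Cross-Entropy}\label{sec:repair}

Cross-entropy fails because the probability of the Bayes label does not tell whether that label wins. The score margin
\[
M(x)=f_{g(x)}(x)-\max_{j\ne g(x)}f_j(x),
\]
familiar as an attack objective \cite{cw}, does tell. Keep cross-entropy in the standard risk, let $\phi$ be the logistic loss, and set
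\[
\tilde J(f)=R(f)+\lambda A(\phi\circ M).
\]
For $K=2$ this is exactly the logistic objective of \cite{suggala}.

\begin{theorem}\label{thm:repair}
Let $g$ be a Bayes rule. For all $K$, $\lambda$, $\epsilon$, every distribution and every $f$,
\[
D(f)\le2\sqrt{\tilde J(f)-\inf\tilde J}.
\]
The constant $2$ cannot be replaced by any number below $\sqrt2$.
\end{theorem}

\section{Arbitrary Classifier as Base Classifier}\label{sec:any}

If $g$ is not a Bayes rule, minimizers need not be Bayes optimal even for the $0/1$ loss. The natural target is then $J_{\zo}=R_{\zo}+\lambda R_{\adv,\zo}$. With two classes the surrogate solves this problem exactly, with the same $\lambda$.

\begin{theorem}\label{thm:any}
Let $K=2$, and let $\phi\ge0$ be convex and nonincreasing with $\phi'(0)<0$. Let the distribution and the base classifier $g$ be arbitrary.
\begin{enumerate}
\item (\textbf{Exact minimizers}). Every minimizer of $J$ minimizes $J_{\zo}$.
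\item (\textbf{Approximate minimizers}). For the logistic loss and every $f$ with $J(f)<\infty$,
\[
\inf_{b\in\R}J_{\zo}(f-b)-\inf J_{\zo}\le\cE(f)+\sqrt{R_{\zo}(g)\,\cE(f)}.
\]
\end{enumerate}
\end{theorem}

In particular, every minimizer satisfies $\Delta(f)+\lambda R_{\adv,\zo}(f)\le\Delta(g)$. For a Bayes rule the right side is zero, which is again the theorem of \cite{suggala}. The shift $b$ cannot be dropped. With pure noise labels and constant $g$, a score of tiny magnitude is almost optimal for $J$ however often it changes sign.

The proof uses level sets and submodularity. This method comes from total variation minimization \cite{ce,chambolle}, and Bungert, Garc\'ia Trillos and Murray \cite{bgm} applied it to the unrestricted adversary.

\section{Summary and Future Work}

Label-preserving perturbations remove the trade-off between the two $0/1$ risks, but a convex surrogate can bring it back. The deficit of the loss determines exactly by how much. It vanishes for two classes and is positive for multiclass cross-entropy, where penalizing the margin restores consistency.

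Our results concern population risks over all Borel classifiers, as in \cite{suggala}. Restricted function classes and finite samples remain to be studied. We also leave open a multiclass version of Theorem~\ref{thm:any} and the best constant in Theorem~\ref{thm:repair}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

In every upper bound we may assume $J(f)<\infty$. When $g$ is a Bayes rule, we change $p(x)$ on a null set so that $g(x)$ is a mode of $p(x)$ for every $x$. Put $r(x)=p_{g(x)}(x)-p_{\hat y(f(x))}(x)$. Then $\Delta(f)=\E[r\one_W]$, and $m\le r\le1$ on $W$.

\subsection{Intermediate Results}

\begin{lemma}\label{lem:contract}
If $A(s)<\infty$ and $\chi:\R\to\R$ is nondecreasing and $1$-Lipschitz, then
\[
A(s)-A(s-\chi(s))=\E[\chi(\bar s)-\chi(s)],
\]
and the integrand is nonnegative.
\end{lemma}
\begin{proof}
The map $t\mapsto t-\chi(t)$ is continuous and nondecreasing. It therefore commutes with the supremum over $N(x)$ wherever $\bar s(x)<\infty$, which holds a.e. Finally, $\bar s\ge s$.
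\end{proof}

\begin{lemma}\label{lem:basic}
Let $\ell$ be admissible and let $c_0=\inf\ell_1$.
\begin{enumerate}
\item[(a)] $H$ is continuous on $[0,\infty)^K$. For all $\eta,L>0$ there is $\kappa>0$ such that $C_w(v)\ge H(w)+\kappa$ whenever $\|w\|_1\le L$ and $w_{\hat y(v)}\le\max_yw_y-\eta$.
\item[(b)] If $\hat y(v)\ne i$, then $\ell_i(v)\ge c$. There are scores $u_n$ with $\hat y(u_n)\ne1$ and $\ell_1(u_n)=\ell_2(u_n)\to c$.
\item[(c)] $c_0<c$ and $\beta<\infty$. For $p\in\Sigma_1$ and $\xi\ge0$,
\[
\beta\Big(\frac{p+\xi e_1}{1+\xi}\Big)=\frac{(\beta(p)-\xi)_+}{1+\xi}.
\]
\item[(d)] Fix $p\in\Sigma$ and a label $i$. Let $B=\sum_{j\ne i}p_j\ell_j$ and $G(t)=\inf\{B(v):\ell_i(v)\le t\}$. For $t>c_0$,
\[
p_it+G(t)=\max_{\tau\le p_i}\,[H(p-\tau e_i)+\tau t].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Calibration at $e_j$ shows that some score predicts $j$, so $H_j$ is finite. Both $H$ and $H_j$ are infima of linear functions, hence upper semicontinuous. They are also monotone and homogeneous. If $w_n\to w$ and $\xi\in(0,1)$, then eventually $w_n\ge(1-\xi)w$, which gives lower semicontinuity. For each $j$, the positive continuous function $H_j-H$ is thus bounded away from zero on the compact set $\{w:\|w\|_1\le L,\ w_j\le\max_yw_y-\eta\}$.

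(b) If $\hat y(v)=j\ne i$, then $\ell_i(v)\ge(\ell_i(v)+\ell_j(v))/2\ge c$ by symmetry. Next take a minimizing sequence for $C_{e_{12}}$, and replace the first two coordinates of each term by their average. By convexity and symmetry the new sequence $u_n$ is still minimizing. It has $\ell_1(u_n)=\ell_2(u_n)$, and the tie rule gives $\hat y(u_n)\ne1$.

(c) Calibration at $e_1$, applied to $u_n$, gives $c_0<c$. Fix $v$ with $\ell_1(v)<c$. For all $p$ we have $\Lambda_p(0)\ge0$ and $\Lambda_p(\tau)\le\max_y\ell_y(v)-\tau(c-\ell_1(v))$. So the maximizers of $\Lambda_p$ form a nonempty compact set, bounded uniformly in $p$. For $p'=(p+\xi e_1)/(1+\xi)$, homogeneity gives
\[
(1+\xi)\Lambda_{p'}(\tau)=\Lambda_p\big(\xi+(1+\xi)\tau\big)+c\xi .
\]
The formula follows, since $\Lambda_p$ is strictly decreasing on $[\beta(p),\infty)$.

(d) Write $\alpha=p_i-\tau\ge0$. Then $H(p-\tau e_i)=\inf_v[B(v)+\alpha\ell_i(v)]\le G(t)+\alpha t$. The function $G:\R\to[0,\infty]$ is convex, nonincreasing and finite near $t$, so it has a subgradient $-\alpha\le0$ at $t$. For this $\alpha$ and every $v$ we have $B(v)\ge G(\ell_i(v))\ge G(t)-\alpha(\ell_i(v)-t)$, which gives equality.
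\end{proof}

The next lemma lowers the loss of the Bayes label by a prescribed amount. The amount must be exact, since lowering it further could increase the adversarial risk.

\begin{lemma}\label{lem:step}
For each $\eta\in(0,1)$ there is $\delta>0$ with the following property. Let $i$ be a mode of $p\in\Sigma$, let $v\in\cS$, and let $h\in(0,\delta]$ satisfy $\ell_i(v)-h\ge c-\delta$. Put $r=p_i-p_{\hat y(v)}$ and
\[
\zeta=\begin{cases}r-2\eta&\text{if }\hat y(v)\ne i,\\ m-(1-m)\beta-2\eta&\text{if }\hat y(v)=i.\end{cases}
\]
Then there is $v'\in\cS$, depending in a Borel way on $(p,i,v,h)$, such that
\[
\ell_i(v')=\ell_i(v)-h,\qquad C_p(v)-C_p(v')\ge\zeta h .
\]
\end{lemma}
\begin{proof}
\emph{Choice of $\delta$.} Each $\Lambda_p$ with $p\in\Sigma_1$ is strictly decreasing on $[\beta,\infty)$. By continuity and compactness,
\[
\delta_0=\min_{p\in\Sigma_1}\frac{\Lambda_p(\beta)-\Lambda_p(\beta+\eta)}{\eta}>0 .
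\]
Take $\kappa$ from Lemma~\ref{lem:basic}(a) with $L=2+\beta$, and choose $0<\delta<\min\{\delta_0,\ c-c_0,\ \kappa/(2+\beta)\}$.

\emph{The multiplier.} Let $t=\ell_i(v)-h$, so that $t\ge c-\delta>c_0$. Let $\tau$ attain the maximum in Lemma~\ref{lem:basic}(d). We claim that
\begin{equation}\label{eq:tau}
\tau\ge m-(1-m)(\beta+\eta).
\end{equation}
This claim involves only the symmetric function $H$, so in proving it we may take $i=1$. If $m=1$, the function being maximized is $c_0+\tau(t-c_0)$, and $\tau=1$. Otherwise let $\tilde p=(p-me_1)/(1-m)\in\Sigma_1$ and substitute $\tau=m-(1-m)\sigma$. The function being maximized becomes
\[
(1-m)\big[\Lambda_{\tilde p}(\sigma)+(c-t)\sigma\big]+mt .
\]
It is concave in $\sigma$. Since $c-t<\delta_0$, it is strictly smaller at $\beta+\eta$ than at $\beta$. Every maximizer therefore has $\sigma<\beta+\eta$, which proves \eqref{eq:tau}.

\emph{The gain.} Let $w=p-\tau e_i$. By Lemma~\ref{lem:basic}(d),
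\[
\Gamma:=C_p(v)-p_it-G(t)=\tau h+[C_w(v)-H(w)],
\]
and the bracket is nonnegative. We show that $\Gamma\ge(\zeta+\eta)h$. If $\hat y(v)=i$, this follows from \eqref{eq:tau}. If $\hat y(v)=j\ne i$ and $\tau\ge r-\eta$, it is immediate. In the remaining case $w_i-w_j=r-\tau>\eta$. Moreover \eqref{eq:tau} gives $\tau\ge-(1+\beta)$, so $\|w\|_1\le2+\beta$. The bracket is then at least $\kappa\ge(2+\beta)h$, and $\Gamma\ge h\ge(\zeta+\eta)h$.

\emph{Reaching the level exactly.} The bound on $\Gamma$ gives $G(t)<B(v)+(p_i-\zeta)h$. Mixing a near-minimizer for $G(t)$ with a little of a score that has $\ell_i<t$, we find $u$ with
\[
\ell_i(u)<t,\qquad B(u)<B(v)+(p_i-\zeta)h .
\]
Both inequalities are strict, so we may take $u$ to be the first point satisfying them in a fixed countable dense subset of $\cS$. Let $v'=(1-a)v+au$, where $a$ is the infimum of the rational $a'\in[0,1]$ with $\ell_i((1-a')v+a'u)<t$. This choice is Borel, and $\ell_i(v')=t$ by continuity. Since $\zeta\le p_i$, both $v$ and $u$ satisfy $B\le B(v)+(p_i-\zeta)h$. By convexity so does $v'$. Hence $C_p(v)-C_p(v')=p_ih+B(v)-B(v')\ge\zeta h$.
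\end{proof}

The lower bounds use the following distributions. Let $X_1,X_2$ be disjoint balls whose union has diameter at most $\epsilon$. Spread masses $\mu$ and $1-\mu$ uniformly on them, with conditional laws $p^1,p^2\in\Sigma_1$, and let $g\equiv1$.

\begin{lemma}\label{lem:two}
Let $0<\theta\le\min(\lambda,p^1_1)$, $\tau>0$ and $\mu=\tau/(\theta+\tau)$. Put $w^1=p^1-\theta e_1$ and $w^2=p^2+\tau e_1$. Every $f$ satisfies
\[
J(f)\ge\mu\,\E[C_{w^1}(f)\mid X_1]+(1-\mu)\,\E[C_{w^2}(f)\mid X_2]\ge\mu H(w^1)+(1-\mu)H(w^2).
\]
If $f=u$ on $X_1$ and $f=v$ elsewhere, the slack in the first inequality is at most $2\lambda|\ell_1(u)-\ell_1(v)|$.
\end{lemma}
\begin{proof}
Assume $J(f)<\infty$, so that $s_k=\E[\ell_1(f)\mid X_k]$ is finite. Since $\mu\theta=(1-\mu)\tau$, the middle expression equals $R(f)+\theta\mu(s_2-s_1)$. On $X_1$ we have $\bar s\ge s_2$, so $\lambda A(s)\ge\theta A(s)\ge\theta\mu(s_2-s_1)$. For the two-valued classifier, $A(s)\le|s_2-s_1|$.
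\end{proof}

\subsection{Main Argument}

\paragraph{Upper bounds.}
Fix $\eta$ and the corresponding $\delta$. Let $s(x)=\ell_{g(x)}(f(x))$ and $\mu=P(W)$. By Lemma~\ref{lem:basic}(b), $s\ge c$ on $W$, and hence $\bar s\ge c$ on $V$. We compare $f$ with two other classifiers.

For the first, let $\chi(t)=\min\{\delta,(t-c+\delta)_+\}$. Apply Lemma~\ref{lem:step} with $h=\chi(s(x))$ at every $x$ where this is positive, and keep $f(x)$ elsewhere. By Lemma~\ref{lem:contract}, $J$ falls by at least the expectation of
\[
Z=\zeta\chi(s)+\lambda[\chi(\bar s)-\chi(s)].
\]
On $W$ we have $\chi(s)=\delta$, so $Z\ge(r-2\eta)\delta$. Off $W$ we have $\zeta\ge m-\beta-2\eta$, so $Z\ge-(\beta+2\eta)\delta$. On $V$ we also have $\chi(\bar s)=\delta$, so $Z\ge(\min(m,\lambda)-\beta-2\eta)\delta$. Therefore
\begin{equation}\label{eq:first}
\cE(f)/\delta\ge D(f)-\beta(1-\mu)-2\eta .
\end{equation}

For the second, apply Lemma~\ref{lem:step} with $h=\delta$ on $W$ only. The function $\bar s$ does not increase, so $A(s)$ rises by at most $\delta\mu$. Therefore
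\begin{equation}\label{eq:second}
\cE(f)/\delta\ge\Delta(f)-\lambda\mu-2\eta .
\end{equation}
Also $\Delta(f)\le\mu$. Together these inequalities give
\[
\Delta(f)\le\min\{\bar\lambda\mu,\ \beta(1-\mu)\}+2\eta+\cE(f)/\delta .
\]
The minimum is at most $\bar\lambda\beta/(\bar\lambda+\beta)$. With \eqref{eq:first}, this proves part 4. As $\eta$ is arbitrary, the upper bound in part 1 follows. By \eqref{eq:DtoAdv}, so does the case $\beta=0$ of part 2.

Now suppose $m\ge\gamma$ a.e. If $\gamma>\lambda$, use $\mu\le\Delta(f)/\gamma$ in \eqref{eq:second} to get $(1-\lambda/\gamma)\Delta(f)\le2\eta+\cE(f)/\delta$. If $\gamma>\beta/(1+\beta)$, then $\zeta\ge-2\eta$ a.e.\ off $W$, and the first comparison gives $\Delta(f)\le2\eta+\cE(f)/\delta$. In both cases $\Delta(f_n)\to0$ along minimizing sequences.

\paragraph{Lower bounds.}
There is nothing to prove unless $\beta>0$. Choose $p\in\Sigma_1$ and $0<\tau<\beta(p)$, and set
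\[
\theta=\bar\lambda,\qquad p^1=(1-\theta)e_{12}+\theta e_1,\qquad
\xi=\frac{\beta(p)-\tau}{1+\tau},\qquad p^2=\frac{p+\xi e_1}{1+\xi}.
\]
Use the distribution of Lemma~\ref{lem:two}. Its gap is $\theta$ on $X_1$ and at least $\xi/(1+\xi)>0$ on $X_2$. By Lemma~\ref{lem:basic}(c), $\beta(p^2)=\tau$.

Since $\tau>0$ and $\Lambda_{p^2}$ is concave, $\tau$ maximizes $\Lambda_{p^2}$ on all of $[-p^2_1,\infty)$. Lemma~\ref{lem:basic}(d), applied to $p^2$ with $i=1$ and $t=c$, gives $w^2_1c+G(c)=H(w^2)$. Choose $v_n$ with $\ell_1(v_n)\le c$ and $B(v_n)\to G(c)$. Then
\[
H(w^2)\le C_{w^2}(v_n)=H(w^2)-w^2_1\,(c-\ell_1(v_n))+o(1).
\]
Hence $\ell_1(v_n)\to c$ and $C_{w^2}(v_n)\to H(w^2)$. By calibration, $\hat y(v_n)=1$ for large $n$.

Since $w^1=(1-\theta)e_{12}$, the scores $u_n$ of Lemma~\ref{lem:basic}(b) satisfy $C_{w^1}(u_n)\to H(w^1)$, as well as $\ell_1(u_n)\to c$. Let $f_n=u_n$ on $X_1$ and $f_n=v_n$ elsewhere. By Lemma~\ref{lem:two}, $(f_n)$ is a minimizing sequence. For large $n$ its error set is $W=X_1$, so
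\[
\Delta(f_n)\ge\mu\theta=\frac{\bar\lambda\tau}{\bar\lambda+\tau},\qquad
R_{\adv,\zo}(f_n)=1-\mu=\frac{\bar\lambda}{\bar\lambda+\tau}.
\]
Every $\tau\in(0,\beta)$ is allowed. Letting $\tau\to\beta$ completes part 1, and letting $\tau\to0$ completes part 2. For part 3, take $\beta(p)$ close to $\beta$ and $\tau$ close to $0$. Then $\xi/(1+\xi)$ is close to $\beta/(1+\beta)$, and $\theta\ge\gamma^*$, so both gaps exceed any given $\gamma<\gamma^*$. \qed

\section{Proof of Theorem~\ref{thm:values}}\label{app:values}

\paragraph{1.}
For $\tau>0$, the scores $u_n$ of Lemma~\ref{lem:basic}(b) do not predict the mode of $e_{12}+\tau e_1$. Calibration gives $H(e_{12}+\tau e_1)<(1+\tau)c$, so $\beta(e_{12})=0$. When $K=2$, every $p\in\Sigma_1$ other than $e_1$ has the form $(e_{12}+\xi e_1)/(1+\xi)$, and Lemma~\ref{lem:basic}(c) gives $\beta(p)=0$. Finally $\beta(e_1)=0$ because $c_0<c$.

\paragraph{2.}
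Let $\bar p$ be uniform. Average a minimizing sequence for $C_{\bar p}$ over all permutations. This gives scores $v_n$ with equal coordinates and $\ell_y(v_n)\to H(\bar p)$ for every $y$. They predict $K\notin\{1,2\}$, so
\[
H(\bar p)=\lim_nC_{e_{12}}(v_n)\ge H_K(e_{12})>c .
\]
Symmetry and Euler's identity give $\partial_1H(\bar p)=H(\bar p)$. Thus $\Lambda_{\bar p}'(0)>0$, and $\beta(\bar p)>0$.

\paragraph{3.}
The four losses are convex and symmetric. The first three are calibrated because their optimal prediction is unique and ordered like $w$, where for cross-entropy we take softmax outputs in the closed simplex. For the hinge loss see \cite{llw,tb}. Write $w=p+\tau e_1$ with $p\in\Sigma_1$.

For cross-entropy, $c=\log2$ and $\Lambda_p'(\tau)=\log\frac{1+\tau}{2(p_1+\tau)}$. So $\beta(p)=(1-2p_1)_+$, which is largest at $p_1=1/K$.

For the squared loss, $H(w)=\|w\|_1-\|w\|_2^2/\|w\|_1$ and $c=\frac12$. So $\Lambda_p'(\tau)=\|p-e_1\|_2^2/(1+\tau)^2-\frac12$ and $\beta(p)=(\sqrt2\,\|p-e_1\|_2-1)_+$. On $\Sigma_1$ we have $\|p\|_2^2\le p_1$. Hence $\|p-e_1\|_2^2\le1-p_1\le1-1/K$, with equality at $\bar p$.

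For generalized cross-entropy let $k=1/(1-a)$. H\"older's inequality gives $H(w)=(\|w\|_1-\|w\|_k)/a$. So $\Lambda_p'(\tau)=(2^{-a}-q^a)/a$, where $q=w_1^k/\sum_jw_j^k$. Hence $\beta(p)=(\|(p_2,\dots,p_K)\|_k-p_1)_+$, which is convex in $p$. The set $\Sigma_1$ is the convex hull of the uniform laws on sets of labels containing $1$. Evaluating at these laws gives the formula.

For the hinge loss,
\[
C_w(v)=\sum_j(\|w\|_1-w_j)(1+v_j)_+\ge K(\|w\|_1-w_1),
\]
with equality at $v=Ke_1-(1,\dots,1)$. Thus $\Lambda_p(\tau)=K(1-p_1)-K\tau/2$ is strictly decreasing.

\paragraph{4.}
Let $q^1,q^2\in\Sigma$ have positive entries and the same first entry $a$. Put
\[
p^1=(1-\theta)q^1+\theta e_1,\qquad p^2=(1+\tau)q^2-\tau e_1,
\]
with $0<\theta<\bar\lambda$ and $\tau>0$, and suppose both lie in $\Sigma_1$. In Lemma~\ref{lem:two}, $w^k$ is then a positive multiple of $q^k$. The classifier equal to $\log q^1$ on $X_1$ and $\log q^2$ elsewhere makes both inequalities of that lemma equalities, so it minimizes $J$. Every minimizer must then give equality in the second inequality, so its softmax output is $q^k$ a.e.\ on $X_k$. The Example is the case $a=0.44$, $\theta=9/14$, $\tau=9/56$.

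For general $K\ge3$, take $\tau<1-2/K$ and $a<\frac12$. Let $q^1_2=\frac12$, and let $q^2$ have equal entries after the first. For $a$ close to $\frac12$, both $p^1$ and $p^2$ are probability vectors with unique mode $1$. The minimizer above has unique top label $2$ on $X_1$ and $1$ elsewhere. Its adversarial $0/1$ risk is $\theta/(\theta+\tau)$, and its excess risk tends to $\theta\tau/(\theta+\tau)$ as $a\to\frac12$. Now let $\theta\to\bar\lambda$, and let $\tau$ tend to $1-2/K$ or to $0$. \qed

\section{Proof of Theorem~\ref{thm:binary}}

Let $u=gf$ and $s=\phi(u)$. Let $\phi_e(z)=(\phi(z)+\phi(-z))/2$, which is at least $\phi(0)$ by convexity. The conditional standard risk is $(1-m)\phi_e(u)+m\phi(u)$. Put
\begin{equation}\label{eq:rho}
\rho=m\one_W+\min(m,\lambda)\one_V .
\end{equation}
Then $\rho\le m$, and $\E\rho=D(f)$ since there are two classes. On $W$ we have $u\le0$, so $s\ge\phi(0)$. Hence $\bar s\ge\phi(0)$ on $V$.

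\paragraph{1.}
Fix $a$ with $\phi(a)<\phi(0)$, and replace $u$ by $a$ wherever $s>\phi(a)$. This replaces $s$ by $s-\chi(s)$, where $\chi(t)=(t-\phi(a))_+$. By Lemma~\ref{lem:contract}, $J$ falls by at least the expectation of
\[
m\chi(s)+\lambda[\chi(\bar s)-\chi(s)]-(1-m)[\phi_e(a)-\phi(0)].
\]
Checking $W$, $V$ and the remaining points separately gives
\begin{equation}\label{eq:gain}
m\chi(s)+\lambda[\chi(\bar s)-\chi(s)]\ge\rho\,[\phi(0)-\phi(a)].
\end{equation}
Use $1-m\le1-\rho$ and take expectations. With $D=D(f)$,
\[
\cE(f)\ge\phi(0)-D\phi(a)-(1-D)\phi_e(a).
\]
This also holds when $\phi(a)\ge\phi(0)$, since the right side is then nonpositive. Its supremum over $a$ is $\psi(D)$. For the logistic loss, $\psi(\theta)$ is the relative entropy of a coin with bias $(1+\theta)/2$ from a fair coin. By Pinsker's inequality it is at least $\theta^2/2$.

\paragraph{2.}
Let $P(y=1|x)=(1+\theta)/2$ everywhere, $g\equiv1$ and $f\equiv0$. Constant scores have no adversarial risk, so $\inf J=\phi(0)-\psi(\theta)$. On the other hand $J(f)=\phi(0)$ and $\Delta(f)=D(f)=\theta$.

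\paragraph{3.}
Now $m>2\gamma$ a.e. Take $a=\log\frac{1+\gamma}{1-\gamma}$, which minimizes $(1-\gamma)\phi_e+\gamma\phi$. Write the conditional risk as
\[
\frac{1-m}{1-\gamma}\big[(1-\gamma)\phi_e(u)+\gamma\phi(u)\big]+\frac{m-\gamma}{1-\gamma}\,\phi(u).
\]
The replacement in part 1 does not increase the bracket, so it lowers the conditional risk by at least $m\chi(s)/2$. By \eqref{eq:gain}, $\cE(f)\ge\frac12D(f)[\phi(0)-\phi(a)]=\frac12D(f)\log(1+\gamma)$. \qed

\section{Proof of Theorem~\ref{thm:repair}}

Fix $t>0$ and $\xi\in(0,1)$. We modify $f$ in two steps so that its margin becomes $\max(M,t)$ everywhere. At a given $x$ write $i=g(x)$, and let $k$ be the first label other than $i$ with $p_k=p_i-m$.

\paragraph{Step 1: moving errors to margin zero.}
Let $x\in W$, with predicted label $j$. Let $p^{ij}$ be $p$ with entries $i$ and $j$ replaced by their average, and put
\[
I(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.
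\]
Since $p_i\ge p_j$ and $\ell_i(f)\ge\ell_j(f)$,
\[
C_p(f)\ge C_{p^{ij}}(f)\ge H(p^{ij})=H(p)+I(p_i,p_j).
\]
Replace $f(x)$ by the coordinatewise logarithm of $(1-\xi)p^{ik}+\xi/K$. This score has margin $0$ and conditional risk at most $H(p)+I(p_i,p_k)-\log(1-\xi)$. For $0<b\le a$ with $a+b\le1$, we have $\partial_bI=\log\frac{2b}{a+b}\le\frac{b-a}{a+b}\le b-a$. Hence
\[
I(p_i,p_j)-I(p_i,p_k)\ge\tfrac12(r^2-m^2)\ge\tfrac12(r-m)^2 .
\]
So on $W$ the conditional risk falls by at least $\frac12(r-m)^2+\log(1-\xi)$. The margin is now $M_+$ everywhere.

\paragraph{Step 2: raising the margin to $t$.}
Suppose the current margin is $z\in[0,t)$. Let $T$ be the set of labels other than $i$ with the largest score, and let $n=|T|$. Raise score $i$ at rate $n/(n+1)$ and lower the scores in $T$ at rate $1/(n+1)$. Enlarge $T$ whenever another score is reached. This path has finitely many linear pieces, depends in a Borel way on its starting point, and increases $z$ at unit rate. If $q$ is the softmax output, then $q_i=e^zq_l$ and $q_l\le1/(e^z+n)$ for $l\in T$. Thus
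\begin{align*}
\frac{dC_p}{dz}&=\frac1{n+1}\sum_{l\in T}\big[(q_i-q_l)-(p_i-p_l)\big]
\le\frac{n(e^z-1)}{(n+1)(e^z+n)}-\frac m2\\
&=\frac{e^z}{e^z+n}-\frac1{1+n}-\frac m2\le\frac z4-\frac m2,
\end{align*}
because $z\mapsto e^z/(e^z+n)$ is $\frac14$-Lipschitz. With $z_0=\min(M_+,t)$, this step lowers the conditional risk by at least
\begin{equation}\label{eq:step2}
\tfrac12m(t-z_0)-\tfrac18(t^2-z_0^2).
\end{equation}

\paragraph{Combining the steps.}
The function $s=\phi(M)$ has been replaced by $s-\chi(s)$, where $\chi(s)=(s-\phi(t))_+$. By Lemma~\ref{lem:contract}, the adversarial term falls by the expectation of $\lambda[\chi(\bar s)-\chi(s)]\ge0$. Define $\rho$ by \eqref{eq:rho}. On $V$ we have $\bar s\ge\phi(0)$ and $\rho\le\min(\lambda,1)$. Since $\phi'(0)=-\frac12$ and $\phi''\le\frac14$, on $V$ we get
\[
\lambda[\chi(\bar s)-\chi(s)]\ge\rho\,[\phi(0)-\phi(z_0)]\ge\tfrac12\rho z_0-\tfrac18z_0^2 .
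\]
On $W$ we have $z_0=0$, and off $W\cup V$ we have $\rho=0$. So at every point, \eqref{eq:step2} and the adversarial gain add up to at least $\rho t/2-t^2/8$. Add the gain of Step 1, let $\xi\to0$ and optimize over $t$. By Jensen's inequality,
\[
\tilde J(f)-\inf\tilde J\ge\tfrac12\big(\E[(r-m)\one_W]\big)^2+\tfrac12(\E\rho)^2\ge\tfrac14D(f)^2,
\]
because $D(f)=\E[(r-m)\one_W]+\E\rho$.

For the last claim, take $p\equiv(\frac{1+\theta}2,\frac{1-\theta}2,0,\dots,0)$, $g\equiv1$ and $f\equiv(0,0,-L,\dots,-L)$ with $L>0$. Then $D(f)=\theta$. As $L\to\infty$, the excess of $\tilde J$ tends to the logistic $\psi(\theta)=\theta^2/2+O(\theta^4)$. Let $\theta\to0$. \qed

\section{Proof of Theorem~\ref{thm:any}}

\subsection{Intermediate Results}

Let $\pi(x)=P(y\ne g(x)\mid x)$. For a Borel set $E$ define $E^+=\{x:N(x)\cap E\ne\emptyset\}$ and
\[
Q(E)=\E[\pi\one_E],\qquad F(E)=\E[(1-2\pi)\one_E]+\lambda\,[P(E^+)-P(E)].
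\]
Then $J_{\zo}(f)=R_{\zo}(g)+F(W)$, and every Borel set is the set $W$ of some classifier. Let $F^*=\inf F$. We use three properties of $F$.
\begin{enumerate}
\item[(i)] $F(E\cup S)+F(E\cap S)\le F(E)+F(S)$.
\item[(ii)] $F(\lim E_n)\le\liminf F(E_n)$ for monotone sequences of sets.
\item[(iii)] $F(E)-F^*=d_+(E)+d_-(E)$, where $d_\pm(E)\ge0$ depends only on $E\cap\{g=\pm1\}$.
\end{enumerate}
The first two hold because $(\bigcup E_n)^+=\bigcup E_n^+$ and $(\bigcap E_n)^+\subseteq\bigcap E_n^+$. For the third, $g$ is constant on each $N(x)$, so $F(E)=F(E\cap\{g=1\})+F(E\cap\{g=-1\})$. Subtract from each summand its own infimum.

Let $u=gf$ and $E_z=\{u\le z\}$. Let $\omega$ be minus the right derivative of $\phi$. It is nonnegative and nonincreasing, and it is continuous and positive at $0$.

\begin{lemma}\label{lem:level}
For every $t>0$,
\[
\int_{-t}^t\omega(z)\,[F(E_z)-F^*]\,dz\le\cE(f)+R_{\zo}(g)\,[\phi(t)+\phi(-t)-2\phi(0)].
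\]
\end{lemma}
\begin{proof}
Suppose first that $|u|\le L$, where $L>t$. With all integrals over $[-L,L]$,
\begin{gather*}
\phi(u)=\phi(L)+\int\omega(z)\one_{E_z}\,dz,\qquad
\phi(-u)=\phi(-L)-\int\omega(-z)\one_{E_z}\,dz,\\
\sup_{N(x)}\phi(u)=\phi(L)+\int\omega(z)\one_{E_z^+}(x)\,dz .
\end{gather*}
Let $\nu(z)=\omega(-z)-\omega(z)$, which is odd and nonnegative for $z>0$. By Fubini's theorem, up to a constant independent of $u$,
\[
J(f)=\int F_z(E_z)\,dz,\qquad F_z=\omega(z)F-\nu(z)Q .
\]
Choose $S$ with $F(S)\le F^*+\xi$. Let $u'=\min(u,-t)$ on $S$ and $u'=\max(u,t)$ off $S$. Then $|u'|\le L$, and
\[
E_z':=\{u'\le z\}=\begin{cases}E_z\cap S&z<-t,\\ S&-t\le z<t,\\ E_z\cup S&z\ge t.\end{cases}
\]
By (i), both $F(E_z\cap S)$ and $F(E_z\cup S)$ are at most $F(E_z)+\xi$. For $|z|>t$, the sign of $\nu$ gives $\nu(z)[Q(E_z')-Q(E_z)]\ge0$. Hence $F_z(E_z')\le F_z(E_z)+\xi\omega(z)$ for these $z$. On $(-t,t)$, the term $\nu(z)Q(S)$ integrates to zero. Therefore
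\[
\cE(f)\ge J(f)-J(gu')\ge\int_{-t}^t\omega(z)[F(E_z)-F^*]\,dz-\int_0^t\nu(z)[Q(E_z)-Q(E_{-z})]\,dz-\xi\int_{-L}^L\omega .
\]
Now use $0\le Q\le R_{\zo}(g)$ and $\int_0^t\nu=\phi(t)+\phi(-t)-2\phi(0)$, and let $\xi\to0$.

For unbounded $f$, clip it to $[-L,L]$. This leaves $E_z$ unchanged for $|z|\le t$. It clips $s=\phi(u)$ to $[\phi(L),\phi(-L)]$, so by Lemma~\ref{lem:contract} it does not increase $R_{\adv}$. The standard risk converges as $L\to\infty$, since the clipped loss is dominated by $\max\{\phi(yf),\phi(0)\}$.
\end{proof}

\subsection{Main Argument}

The set on which $\mathrm{sign}(f-b)$ differs from $g$ is
\[
W_b=\big(\{u\le b\}\cap\{g=1\}\big)\cup\big(\{u<-b\}\cap\{g=-1\}\big).
\]

\paragraph{Exact minimizers.}
If $\cE(f)=0$, the right side of Lemma~\ref{lem:level} is $o(t)$ as $t\to0$. The integrand is nonnegative, and $\omega$ is bounded away from zero near $0$. So $F(E_z)\to F^*$ along some sequence $z\downarrow0$ and along some sequence $z\uparrow0$. By (ii), both $\{u\le0\}$ and $\{u<0\}$ minimize $F$. By (iii), so does $W_0$. Hence $f$ minimizes $J_{\zo}$.

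\paragraph{Approximate minimizers.}
Let $\Gamma=\inf_bF(W_b)-F^*$, and assume $\Gamma>0$. For all but countably many $b$, neither $u$ nor $\inf_{N(x)}u$ has an atom at $-b$. For these $b$,
\[
d_+(E_b)+d_-(E_{-b})=F(W_b)-F^*\ge\Gamma .
\]
Use $\omega(z)\ge\omega(|z|)$, and substitute $z\mapsto-z$ in the term with $d_-$. The left side of Lemma~\ref{lem:level} is then at least
\[
\Gamma\int_{-t}^t\omega(|z|)\,dz=2\Gamma[\phi(0)-\phi(t)]\ge\Gamma\,(t-t^2/4).
\]
Since $\phi''\le\frac14$, the right side is at most $\cE(f)+R_{\zo}(g)\,t^2/4$. Taking $t=2\Gamma/(\Gamma+R_{\zo}(g))$ gives $\Gamma^2\le\cE(f)\,(\Gamma+R_{\zo}(g))$. Hence $\Gamma\le\cE(f)+\sqrt{R_{\zo}(g)\,\cE(f)}$. \qed

\end{document}
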